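# A Short Proof that Weak Limits of Markov Processes Give Complexity Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that time-homogeneous Markov processes share a stationary distribution $\pi$ and converge weakly, from each starting point, to an ergodic limit. Roberts and Rosenthal showed that they then approach $\pi$ uniformly over all large indices, in Kantorovich–Rubinstein distance averaged over starting points drawn from $\pi$. We give a short self-contained proof, valid whenever $\pi$ is concentrated on a separable subset of a metric space. It uses one explicit partition of unity and the bounded convergence theorem, and no optimal transport. For one coordinate of a reversible chain, a variant of the argument needs only an ergodic diffusion limit started in stationarity.

## 1. Introduction

A diffusion limit describes a sped-up Markov chain Monte Carlo (MCMC) algorithm over bounded time intervals. A complexity bound concerns all sufficiently large times. Theorem 1 of Roberts and Rosenthal (2014), published in revised form in 2016, passes from the first kind of statement to the second. The aim of this note is to simplify its proof.

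The 2014 proof works throughout with the Kantorovich–Rubinstein (KR) distance. It shows that this distance metrises weak convergence, by truncating the metric and quoting both Kantorovich–Rubinstein duality and the corresponding theorem for the Wasserstein metric (Givens and Shortt, 1984). It then obtains a bound at one time from one starting point, and averages this bound by discarding two exceptional sets. Finally, it reaches later times through a monotonicity lemma for norms on signed measures. We know of no other proof. Glynn and Zheng (2025) prove a related result for fixed starting points and varying stationary distributions, but they require the kernels to preserve the class of Lipschitz test functions.

In this paper, we remove the KR distance at the first step. We bound it by a small constant plus finitely many expectations, using test functions which do not depend on the process, the time or the starting point (Lemma 4). The theorem then follows in a few lines, because a Markov kernel is a contraction on $L^1(\pi)$. The complete proof is Section 4, and it quotes nothing beyond elementary integration theory. The same test functions give a version for one coordinate of a reversible chain (Theorem 2).

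The outline of choosing a time, then a dimension, and then extending to later times is due to Roberts and Rosenthal, and the $L^1$ contraction is the scalar counterpart of their Lemma 11. Our Lemma 4 is a form of the classical fact that weak convergence is uniform over bounded Lipschitz functions (Ranga Rao, 1962; Dudley, 2002, Theorem 11.3.3). We prove it directly with a telescoping partition of unity, which is a standard device. The saving comes from using this fact once, as an inequality, before any average or limit is taken.

## 2. Assumptions and Main Result

Let $(\mathcal X,\rho)$ be a metric space with its Borel $\sigma$-algebra. Write $\mu(f)=\int f\,d\mu$, and write $\Rightarrow$ for weak convergence. Let $\mathrm{Lip}_1^1$ be the set of functions $f:\mathcal X\to[-1,1]$ with $|f(x)-f(y)|\le\rho(x,y)$ for all $x,y$, and let

$$
\|\mu-\pi\|_{KR}\ =\ \sup_{f\in \mathrm{Lip}_1^1}|\mu(f)-\pi(f)|\,.
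$$

By a Markov process we mean a time-homogeneous one. It may run in continuous time, with transition kernels $P^t$, or it may be a chain with kernel $K$ sped up by a factor $a$, so that $P^t=K^{\lfloor at\rfloor}$. If $\pi$ is stationary and $t\ge T$, then in both cases

$$
P^t=Q\,P^T\quad\text{for some Markov kernel $Q$ with }\pi Q=\pi\,. \tag{1}
$$

Indeed, $Q$ is $P^{t-T}$ in the first case and a power of $K$ in the second.

**Theorem 1** (Roberts and Rosenthal). *Let $\pi$ be a probability distribution concentrated on a separable subset of $\mathcal X$. For $d\in\mathbb N\cup\{\infty\}$, let $X^{(d)}$ be a Markov process on $\mathcal X$ with transition kernels $P_d^t$ and stationary distribution $\pi$. Suppose that:*

*(a) for each $t$ in some unbounded set of times, $P_d^t(x,\cdot)\Rightarrow P_\infty^t(x,\cdot)$ as $d\to\infty$, for $\pi$-a.e. $x$;*

*(b) $P_\infty^t(x,\cdot)\Rightarrow\pi$ as $t\to\infty$, for $\pi$-a.e. $x$.*

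*Then for every $\epsilon>0$ there exist finite $D$ and $T$ with*

$$
\int \|P_d^t(x,\cdot)-\pi\|_{KR}\ \pi(dx)\ <\ \epsilon\,,\qquad t\ge T,\quad d\ge D\,. \tag{2}
$$

The 2014 statement assumes (a) at every time. It also allows total variation convergence in (b), which implies weak convergence. Three conditions are left implicit in that statement but are used in its proof:

- the Markov property, in its Lemma 11;
- convergence from fixed starting points, in its Proposition 8;
- separability, through the transport theorems quoted in its Proposition 6.

Section 6 explains why these are needed. We do not assume completeness, reversibility or any continuity of the kernels.

The journal version assumes Skorokhod convergence to a càdlàg limit (see the restatement in Yang et al., 2020, Proposition 2.3). On a separable space, such convergence from $\pi$-a.e. starting point also gives (a). To see this, start $X^{(\infty)}$ from $\pi$. For all but countably many $t$, it is almost surely continuous at $t$ (Ethier and Kurtz, 1986, Lemma 3.7.7). For each such $t$ the same holds from $\pi$-a.e. $x$, and the continuous mapping theorem gives convergence at time $t$.

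## 3. Application to MCMC

Diffusion limits for MCMC usually concern one coordinate of a chain started in stationarity. That coordinate is not itself Markov, so Theorem 1 does not apply verbatim. Metropolis–Hastings chains are reversible, however, and our argument then gives the following. Here $\mathcal L_z$ denotes the law conditional on the whole initial vector being $z$.

**Theorem 2.** *For each $d$, let $Z^{(d)}$ be a Markov chain on $\mathbb R^d$ which is reversible with respect to a distribution $\pi_d$ with first marginal $\pi$. Let $a_d\to\infty$. Suppose that, when $Z^{(d)}_0\sim\pi_d$, the processes $U^d_t=Z^{(d)}_{\lfloor a_dt\rfloor,1}$ converge weakly in the Skorokhod topology to a Markov process $U$ with continuous paths. Suppose also that $U_t\Rightarrow\pi$ as $t\to\infty$, from $\pi$-a.e. starting point. Then for every $\epsilon>0$ there exist finite $D$ and $T$ with*

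$$
\int \big\|\mathcal L_z\big(Z^{(d)}_{\lfloor a_dt\rfloor,1}\big)-\pi\big\|_{KR}\ \pi_d(dz)\ <\ \epsilon\,,\qquad t\ge T,\quad d\ge D\,. \tag{3}
$$

Now let $\pi$ have a positive $C^2$ density $h$ with $h'/h$ Lipschitz, let $\pi_d=\pi^{\otimes d}$, and fix $\ell>0$.

**Corollary 3.** *The bound (3) holds in each of the following cases.*

*(i) The Random-Walk Metropolis (RWM) algorithm with proposal variance $\ell^2/(d-1)$ and $a_d=d$, provided $\pi[(h'/h)^8]$ and $\pi[(h''/h)^4]$ are finite.*

*(ii) The Metropolis-Adjusted Langevin Algorithm with proposal variance $\ell^2d^{-1/3}$ and $a_d=d^{1/3}$, provided $\pi$ has all moments and $\log h$ has polynomially bounded derivatives of all orders.*

**Proof.** Both chains are reversible. Under these conditions, with a stationary start, $U^d$ converges weakly to the solution of

$$
dU_t=\sqrt v\,dB_t+\tfrac v2\,(h'/h)(U_t)\,dt
$$

for a constant $v>0$. This is the diffusion limit of Roberts et al. (1997) in case (i), and of Roberts and Rosenthal (1998) in case (ii); both are recalled in Section 3 of Roberts and Rosenthal (2014). This diffusion converges to $\pi$ in total variation from every starting point (Roberts and Tweedie, 1996, Theorem 2.1). Hence Theorem 2 applies. ∎

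These are the single-coordinate $O(d)$ and $O(d^{1/3})$ bounds of Roberts and Rosenthal. For RWM, their journal version raises the exponents 8 and 4 to 12 and 6 (see Yang et al., 2020, Section 2.3), which Corollary 3 shows to be unnecessary for (3). In related work, Zanella et al. (2017) use Dirichlet forms to prove $L^2$ convergence of continuous-time RWM semigroups under weaker regularity conditions.

## 4. Proof of Theorem 1

We begin by constructing the test functions.

**Lemma 4.** *Let $\pi$ be concentrated on a separable set, and let $\delta>0$. There are bounded continuous functions $g_0,\dots,g_n$ with $\pi(g_i)=0$ such that, for every probability measure $\mu$,*

$$
\|\mu-\pi\|_{KR}\ \le\ 4\delta+\sum_{i=0}^n|\mu(g_i)|\,.
$$

**Proof.** Take points $x_1,x_2,\dots$ whose closure has $\pi$-measure 1, and set

$$
r_0=1\,,\qquad r_i=\min\big(r_{i-1},\ \rho(\cdot,x_i)/\delta\big)\,.
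$$

Then $r_i\downarrow0$ on that closure, so $\pi(r_n)\le\delta$ for some $n$. Put $\phi_0=r_n$, and $\phi_i=r_{i-1}-r_i$ for $1\le i\le n$. These functions are continuous and non-negative, and they sum to 1. For $i\ge1$, we have $\phi_i(x)=0$ unless $\rho(x,x_i)<\delta$. So every $f\in\mathrm{Lip}_1^1$ satisfies

$$
\Big|f-\sum_{i=1}^n f(x_i)\phi_i\Big|\ \le\ |f|\,\phi_0+\sum_{i=1}^n|f-f(x_i)|\,\phi_i\ \le\ \phi_0+\delta\,.
$$

Let $g_i=\phi_i-\pi(\phi_i)$. Integrating against $\mu$ and against $\pi$, and using $|f(x_i)|\le1$, gives

$$
|\mu(f)-\pi(f)|\ \le\ 2\delta+\mu(\phi_0)+\pi(\phi_0)+\sum_{i=1}^n|\mu(g_i)|\,.
$$

Since $\mu(\phi_0)+\pi(\phi_0)=2\pi(\phi_0)+\mu(g_0)\le2\delta+|\mu(g_0)|$, the lemma follows. ∎

**Proof of Theorem 1.** Take $g_0,\dots,g_n$ from Lemma 4 with $\delta=\epsilon/8$, and write $\|g\|_1=\pi(|g|)$. If $\pi Q=\pi$, then $\|Qg\|_1\le\pi(Q|g|)=\|g\|_1$. So Lemma 4 with $\mu=P_d^t(x,\cdot)$, followed by (1), gives for all $t\ge T$

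$$
\int\|P_d^t(x,\cdot)-\pi\|_{KR}\ \pi(dx)\ \le\ \frac\epsilon2+\sum_{i=0}^n\|P_d^t g_i\|_1\ \le\ \frac\epsilon2+\sum_{i=0}^n\|P_d^T g_i\|_1\,.
$$

By (b) and bounded convergence, we can fix $T$ in the set of times in (a) so that $\sum_i\|P_\infty^Tg_i\|_1<\epsilon/2$. By (a) and bounded convergence, $\sum_i\|P_d^Tg_i\|_1<\epsilon/2$ for all large $d$. This proves (2). ∎

The proof bounds the integrand in (2) pointwise by a measurable function. It therefore holds even for the upper integral, and no separate measurability argument is required.

## 5. Proof of Theorem 2

We use the standard identity $\|K^mg\|_2^2=\langle g,K^{2m}g\rangle$ for a reversible kernel $K$, with norms and inner products now taken with respect to $\pi_d$.

Take $g_0,\dots,g_n$ from Lemma 4 with $\delta=\epsilon/8$, and regard them as functions of the first coordinate on $\mathbb R^d$. Let $K_d$ be the kernel of $Z^{(d)}$, and let $m=\lfloor a_dT\rfloor$. As in Section 4, for $t\ge T$ the left side of (3) is at most

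$$
\frac\epsilon2+\sum_{i=0}^n\|K_d^mg_i\|_1\ \le\ \frac\epsilon2+\sum_{i=0}^n\|K_d^mg_i\|_2\,.
$$

Let $c_i(t)=\mathbf E[g_i(U_0)g_i(U_t)]$, where $U_0\sim\pi$. Conditioning on $U_0$ and using bounded convergence shows that $c_i(t)\to0$ as $t\to\infty$. Fix $T$ with $\sum_i|c_i(2T)|^{1/2}<\epsilon/2$.

As $d\to\infty$, we have $2m/a_d\to2T$. Skorokhod convergence to a continuous path is uniform on bounded intervals, so $(U^d_0,U^d_{2m/a_d})\Rightarrow(U_0,U_{2T})$. Therefore

$$
\|K_d^mg_i\|_2^2\ =\ \langle g_i,K_d^{2m}g_i\rangle\ =\ \mathbf E\big[g_i(U^d_0)\,g_i(U^d_{2m/a_d})\big]\ \longrightarrow\ c_i(2T)\,.
$$

Hence $\sum_i\|K_d^mg_i\|_2<\epsilon/2$ for all large $d$, which proves (3). ∎

## 6. Remarks on the Assumptions

These remarks are not used above. They show that the three conditions made explicit in Section 2 belong to the theorem, and are not a cost of the shorter proof.

**Remark 5** (The Markov property). Let $\pi$ be uniform on $\{0,1\}$, and let $X^{(\infty)}$ change state at the points of a rate-one Poisson process. Let $X^{(d)}$ change state at the same points in $[0,d)$, with this pattern repeated with period $d$. Then $X^{(d)}$ is strictly stationary when started from $\pi$, and it agrees with $X^{(\infty)}$ on $[0,d)$. But $X^{(d)}_{2kd}=X^{(d)}_0$ for every integer $k\ge0$, so (2) fails.

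**Remark 6** (Fixed starting points). Let $\pi$ be uniform on $[0,1)$, and let $X^{(d)}$ apply the map $x\mapsto d\cdot x \bmod 1$ at each positive integer time. Start it from $\pi$. The Fourier coefficient of the law of $(X^{(d)}_0,\dots,X^{(d)}_k)$ at an integer vector $(m_j)$ vanishes unless $\sum_j m_jd^j=0$. So the chain converges in law to an i.i.d. uniform sequence. Yet each $P_d^t(x,\cdot)$ is a point mass at some $y$, and the function $|\cdot-y|$ shows that its KR distance from $\pi$ is at least $1/4$. Thus a limit from stationarity does not suffice in general.

**Remark 7** (Separability). The condition on $\pi$ holds automatically on every metric space, unless some set carries a probability measure which is defined on all its subsets and vanishes on points (Marczewski and Sikorski, 1948). The usual axioms of set theory, if consistent, cannot prove that such a measure exists.

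If an atomless one does exist, then the theorem is false without the condition. Call that measure $\pi$, and put distinct points at distance 2. Take independent fair signs $s_1,s_2,\dots$ under $\pi$, and define $\pi$-stationary kernels by

$$
K_d(x,dy)=\big(1+s_d(x)s_d(y)\big)\,\pi(dy)\,,\qquad K_\infty(x,dy)=\pi(dy)\,.
$$

Then $K_d^2=K_d$, and $K_d(x,\cdot)\Rightarrow\pi$ by Bessel's inequality, so (a) and (b) hold for $P_d^t=K_d^{\lfloor t\rfloor}$. But $s_d\in\mathrm{Lip}_1^1$, $\pi(s_d)=0$ and $K_ds_d=s_d$, so the integrand in (2) is always at least 1.
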